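# A sharp threshold for the training data needed by parsimonious neural network portfolio strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A parsimonious strategy uses one neural network, with time and wealth as inputs, at all $N$ rebalancing dates. Its number $\nu$ of parameters therefore need not grow with $N$. We ask whether the number $n$ of training paths can be kept similarly small. The answer depends on the *marginal portfolio*, which describes how the network invests one additional dollar.

We consider objectives that are Lipschitz in capped terminal wealth, and networks whose size and weights are polynomially bounded in $N$. The market is lognormal, with zero-interest cash, at least two stocks and any bounded adapted drift. Let $\kappa$ bound the one-period volatility of the marginal portfolio. We prove a sharp threshold at $\kappa_c\approx1.556$, the positive root of $E\log|1+\kappa\Gamma|=0$ with $\Gamma$ standard normal.

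Below the threshold, the uniform sampling error is $O(\sqrt{\nu\log N/n})$ at any fixed depth. Above it, the error has exact order $\min\{1,\sqrt{\nu N/n}\}$, for one hidden layer of $C\log N$ to $N$ nodes and a sufficiently large polynomial weight bound. In that regime, exact training reports spurious profits in a fair market, and no algorithm can match the best network in all these markets with $o(\nu N)$ paths. The upper bound comes from a general estimate that permits arbitrary serial dependence.

## 1 Introduction

We study how many sample paths a neural network (NN) needs in order to solve dynamic portfolio problems of the form

$$
\inf_{\xi\in\mathbb R}\ \inf_{\mathcal P}\ E\Big[F\big(W(T),\xi\big)+G\big(W(T),E[W(T)],w_0,\xi\big)\Big]. \tag{1.1}
$$

Here $W$ is the wealth generated from $w_0$ by a long-only strategy $\mathcal P$, and $\xi$ is an auxiliary variable. Quadratic targets, mean-variance, mean-semivariance and mean-CVaR objectives are all of this form.

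Van Staden, Forsyth and Li (2023) represent $\mathcal P$ by a single NN of time and wealth, and minimize a sample version of (1.1). They call the method parsimonious because the number $\nu$ of parameters does not depend on the number $N$ of rebalancing dates. The stacked architectures of Han and E (2016) and Tsang and Wong (2020) use a new network at every date.

One expects fewer parameters to require fewer training paths. Earlier work does not settle whether this happens.

- The convergence theorem of van Staden et al. (2023) concerns a fixed set of dates. So do the later analyses of Chen and Dang (2026) and Bokanowski et al. (2026). Reppen and Soner (2023) show that a network which is large relative to the sample can "overlearn", meaning that it anticipates returns on the training paths. Our networks are very small relative to the sample.

- Wealth feedback makes the model recurrent. General bounds for policy search and recurrent networks grow polynomially with the horizon unless a worst-case stability condition holds (Ng and Jordan, 2000; Chen, Li and Zhao, 2020). Such a condition fails on both sides of the threshold found here.

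- Koiran and Sontag (1998) construct recurrent sigmoid networks whose VC dimension is at least of order $\nu N$. They design both the recursion and its inputs. In a portfolio problem the inputs are random, and the only memory is a scalar, self-financing wealth process.

Our contributions are as follows. Throughout, objectives are Lipschitz in capped terminal wealth.

(i) For arbitrary return dynamics and bounded weights, we show that the number of training paths needed is at most of order $\nu$ times a growth exponent of the marginal portfolio, up to logarithmic terms (Theorem 4.1).

(ii) In lognormal markets with cash, we locate the exact marginal volatility at which the data requirement changes from $O(\nu\log N)$ to order $\nu N$ (Theorem 4.4). The lower bound uses one hidden layer of $C\log N$ to $N$ nodes and polynomially large weights. Since $\nu N$ is the parameter count of a stacked architecture, sharing parameters across dates no longer removes the factor $N$ above the threshold.

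(iii) For those networks, we show that the trained objective value is biased by a constant in a market with no risk premium whenever $n\le\nu N$ (Theorem 4.5). With an unknown bounded drift, every learning algorithm needs order $\nu N$ paths (Theorem 4.6).

The threshold is the point at which nearby wealth paths stop coalescing and start separating exponentially. This dynamical transition is known for particles in random flows (Deutsch, 1985; Wilkinson et al., 2012), and chaos is known to damage policy gradients (Parmas et al., 2018). What we prove is that the transition determines sample complexity, and that the chaotic regime can be reached by a small long-only network.

Section 2 formulates the problem, and Section 3 introduces the networks and their marginal portfolios. Section 4 states the results, and Section 5 concludes. The main proofs are in Appendices A–C.

## 2 Problem formulation

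Let $\Delta t=T/N$ and $t_m=m\Delta t$, and let $(\mathcal F_m)$ be a filtration. The gross returns of $N_a$ assets over $[t_m,t_{m+1}]$ form an $\mathcal F_{m+1}$-measurable vector $Y_m\in(0,\infty)^{N_a}$. A strategy is an adapted sequence $p_m$ in the probability simplex $\mathcal Z\subset\mathbb R^{N_a}$. There are no contributions, and wealth satisfies

$$
W_0=1,\qquad W_{m+1}=W_m\,(p_m\cdot Y_m). \tag{2.1}
$$

### 2.1 Investment objectives

The convergence analysis of van Staden et al. (2023) assumes bounded wealth. We instead fix a cap $\bar w>1$ and apply the objective to $\bar W=\min\{W_N,\bar w\}$. Combining $F$ and $G$ into one function $H$, we minimize

$$
J=E\big[H(\bar W,E\bar W,\xi)\big]. \tag{2.2}
$$

We assume that $H$ is $L_H$-Lipschitz in each of its first two arguments on $[0,\bar w]^2$, uniformly in $\xi$. This covers their five examples:

| Objective | $H(w,m,\xi)$ |
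|---|---|
| Quadratic target (DSQ) | $(w-\gamma)^2$ |
| One-sided quadratic (OSQ) | $\min\{w-\gamma,0\}^2-\epsilon_0w$ |
| Mean-variance (MV) | $-w+\rho(w-m)^2$ |
| Mean-semivariance (MSemiV) | $-w+\rho\min\{w-m,0\}^2$ |
| Mean-CVaR (MCV) | $-\rho w-\xi+\alpha_0^{-1}(\xi-w)^+$ |

Here $\gamma>1$, $\rho>0$, $\epsilon_0\ge0$ and $\alpha_0\in(0,1)$.

### 2.2 Lognormal markets

Theorem 4.1 needs no model for the returns. The sharp threshold is proved for the following class.

**Assumption 2.1.** (Lognormal market) Asset $0$ is cash, with $Y_{m,0}=1$. There are $d\ge2$ stocks, with

$$
Y_{m,i}=\exp\Big\{\big(\mu_{m,i}-\tfrac12\Sigma_{ii}\big)\Delta t+\sqrt{\Delta t}\,(\Sigma^{1/2}\Gamma_m)_i\Big\}.
$$

The matrix $\Sigma$ is fixed and positive definite. Each $\Gamma_m$ is standard normal in $\mathbb R^d$ and independent of $\mathcal F_m$. The drift $\mu_m$ is $\mathcal F_m$-measurable, and $|\mu_m|\le\bar\mu$ for a fixed $\bar\mu\ge\|\Sigma\|$.

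The drift may depend on the entire past and on unobserved variables. We call the case $\mu\equiv0$ the *fair market*. In that market every wealth process is a martingale.

## 3 Neural network approach

### 3.1 The network and its sampling error

We use the architecture of van Staden et al. (2023). The network $f_\theta(t,w)\in\mathcal Z$ is fully connected, with a fixed number of hidden layers, activation $\varsigma(y)=1/(1+e^{-y})$ and softmax output. The vector $\theta\in\mathbb R^\nu$ contains all weights and biases. Setting $p_m=f_\theta(t_m,W_m)$ in (2.1) defines $W^\theta$.

Let $\mathbb P_n$ denote the average over $n$ independent return paths, and $\mathbb P$ the expectation. Training minimizes

$$
\hat J_n(\theta,\xi)=\mathbb P_nH(\bar W^\theta,\mathbb P_n\bar W^\theta,\xi)
$$

over $\xi$ and over $\theta$ in a set $\Theta$. We write $\hat V_n(\Theta)$ for the infimum. The *uniform sampling error* is

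$$
\mathcal E_n(\Theta)=E\ \sup_{\theta\in\Theta}\ \sup_{\operatorname{Lip}(\varphi)\le1}\big|(\mathbb P_n-\mathbb P)\varphi(\bar W^\theta)\big|. \tag{3.1}
$$

It controls every objective (2.2), since $E\sup_{\theta,\xi}|\hat J_n-J|\le2L_H\mathcal E_n$. In particular, a minimizer of $\hat J_n$ has expected out-of-sample excess loss at most $4L_H\mathcal E_n$ relative to the best network in $\Theta$.

### 3.2 The marginal portfolio

The network holds the dollar amounts $u_\theta(t,w)=wf_\theta(t,w)$. Its *marginal portfolio* is

$$
v_\theta(t,w)=\partial_wu_\theta(t,w).
$$

The entries of $v_\theta$ sum to one, but they can be large or negative even though $f_\theta$ is long-only. An infinitesimal change in wealth at $t_m$ is multiplied by $v_\theta(t_m,W_m)\cdot Y_m$ over the next period.

Let $\mathcal V\supseteq\mathcal Z$ be a set of vectors whose entries sum to one, and let $B\ge2$. Define

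$$
\Theta(B,\mathcal V)=\big\{\theta:\ \|\theta\|_\infty\le B,\quad v_\theta(t_m,w)\in\mathcal V\ \text{ for all }m<N,\ w>0\big\}.
$$

For $s\in(0,1]$, the *growth exponent* of $\mathcal V$ is

$$
\Lambda_s(\mathcal V)=\frac1s\log\ \sup\ E\prod_{i=k}^{m-1}|v_i\cdot Y_i|^s\ \ge0. \tag{3.2}
$$

The supremum is over $0\le k\le m\le N$ and adapted $\mathcal V$-valued sequences $(v_i)$. If these portfolios are always solvent, $\Lambda_s$ is the best log certainty equivalent available under the utility $w^s$. Otherwise, the absolute value also counts large losses as growth.

Under Assumption 2.1, write $\tilde v$ for the stock entries of $v$. For fixed $\kappa>0$ and $b\ge1$, set

$$
\mathcal V_\kappa=\Big\{v:\ \sum_iv_i=1,\ \ \Delta t\,\tilde v^\top\Sigma\tilde v\le\kappa^2\Big\},\qquad \Theta_\kappa=\Theta(N^b,\mathcal V_\kappa).
$$

For large $N$, the set $\mathcal V_\kappa$ contains $\mathcal Z$.

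## 4 Convergence analysis

The positive constants $c,C$ may change from line to line. They may depend on the fixed problem data, including the depth, $\kappa$ and $b$. They never depend on $N$, $n$, $\nu$ or the drift process.

We begin with the estimate for arbitrary returns.

**Theorem 4.1.** (Sampling error and marginal growth) *For any return process, any $s\in(0,1]$ and any $n\ge1$,*

$$
\mathcal E_n\big(\Theta(B,\mathcal V)\big)\le C\sqrt{\frac\nu n\Big(\Lambda_s(\mathcal V)+\frac{\log(BN\nu)}s\Big)},
$$

*where $C$ depends only on $T$, $\bar w$ and the depth.*

*Proof.* See Appendix A.1. ∎

The next result applies to networks for which more wealth today never leads to less wealth at the next date.

**Corollary 4.2.** (Solvent marginal portfolios) *Let $\mathcal V$ be bounded, and suppose that almost surely $v\cdot Y_m\ge0$ for all $v\in\mathcal V$ and all $m$. Suppose there is a state price density, that is, a positive adapted $\pi$ with $E[\pi_{m+1}Y_{m,i}\mid\mathcal F_m]=\pi_m$ for all $i,m$. Then*

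$$
\mathcal E_n\big(\Theta(B,\mathcal V)\big)\le C\sqrt{\frac\nu n\log\Big(BN\nu\max_{k\le m}E[\pi_k/\pi_m]\Big)}.
$$

*Proof.* The product $\Pi=\prod_{i=k}^{m-1}v_i\cdot Y_i$ is nonnegative, and $E[\Pi\pi_m/\pi_k]=1$. Cauchy–Schwarz gives $(E\Pi^{1/2})^2\le E[\pi_k/\pi_m]$. Apply Theorem 4.1 with $s=1/2$. ∎

For a standard normal scalar $\Gamma$, define

$$
\lambda(k)=E\log|1+k\Gamma|,\qquad k>0.
$$

By Lemma A.1, this function has a single zero $\kappa_c\approx1.556$. It is negative before that zero and positive after it. Our lower bounds use the following setting.

**Assumption 4.3.** (Supercritical networks) We have $\kappa>\kappa_c$ and $b\ge b_*$. The network has one hidden layer of $\hbar$ nodes, with $C_*\log N\le\hbar\le N$. The constants $b_*$ and $C_*$ depend only on $\kappa$ and are given by Proposition 4.7.

For these networks $\nu=(d+4)\hbar+d+1$, so $\nu$ and $\hbar$ have the same order.

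**Theorem 4.4.** (Sharp threshold) *For all sufficiently large $N$, the following hold for every market satisfying Assumption 2.1 and every $n\ge1$.*

*(i) If $\kappa<\kappa_c$, then for networks of any fixed depth with $\nu\le N^b$,*

$$
\mathcal E_n(\Theta_\kappa)\le C\sqrt{\frac{\nu\log N}{n}}.
$$

*(ii) Under Assumption 4.3,*

$$
c\min\Big\{1,\sqrt{\frac{\nu N}{n}}\Big\}\le\mathcal E_n(\Theta_\kappa)\le C\min\Big\{1,\sqrt{\frac{\nu N}{n}}\Big\}.
$$

*Proof.* The upper bounds are proved in Appendix A.2, and the lower bound in Appendix C.2. ∎

Above the threshold, the error also appears in the value that training reports.

**Theorem 4.5.** (Overlearning in the fair market) *Suppose Assumption 4.3 holds in the fair market, and let the objective be DSQ, OSQ, MV or MSemiV. Let $V$ be its optimal value over all adapted strategies, which is attained by holding cash. There is $c>0$ such that, for all large $N$,*

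$$
E\,\hat V_n(\Theta_\kappa)\le V-c\qquad\text{whenever }n\le\nu N.
$$

*The same bound therefore holds for unrestricted training over $\mathbb R^\nu$.*

*Proof.* See Appendix C.3. ∎

For example, take $n=N$ and $\hbar=\lceil C_*\log N\rceil$. The condition $\hbar=o(n^{1/4})$ of van Staden et al. (2023) holds by a wide margin, but $E\hat V_n$ stays away from $V$. This does not contradict their theorem, in which $N$ is fixed. It shows that their width condition does not ensure convergence when $N$ grows.

The next theorem concerns every training method.

**Theorem 4.6.** (Lower bound for all algorithms) *Suppose Assumption 4.3 holds. Take $\bar w$ to be a sufficiently large constant and $H(w)=-\log\max\{w,1/\bar w\}$. There is $c>0$ with the following property for all large $N$.*

*Consider any procedure that maps $n\le c\nu N$ training paths to a long-only strategy depending on past returns. In some market satisfying Assumption 2.1, with probability at least $1/2$, the objective of that strategy exceeds $\inf_{\Theta_\kappa}J$ by at least $c$.*

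*Proof.* See Appendix C.4. ∎

All three lower bounds rest on one construction.

**Proposition 4.7.** (Exponentially many distinct strategies) *Let $\kappa>\kappa_c$. There are positive constants $c_*,\beta_0,C_*,b_*$ with the following property. For every $\beta\in(0,\beta_0]$, every $N\ge N_0(\beta)$ and every $C_*\log N\le\hbar\le N$, there is a finite set $S\subset\Theta(N^{b_*},\mathcal V_\kappa)$ of one-hidden-layer networks of width $\hbar$ such that:*

1. *$\log|S|\ge c_*\hbar N$;*
2. *each network always holds at most a fraction $\beta$ of wealth in stocks;*
3. *in the fair market, $\|W_N^\theta-W_N^{\theta'}\|_2\ge c_*\beta$ for distinct $\theta,\theta'\in S$.*

*Proof.* See Appendix B. ∎

In the first half of the horizon, these networks keep wealth extremely close to its initial value while making its small fluctuations chaotic. This reveals parameter differences of size $e^{-cN}$. In the second half, the fluctuations decide whether the investor stays almost entirely in cash or takes a substantial stock position.

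**Remark 4.1.** (Size of the threshold) For a stock with annual volatility 20%, the threshold allows one additional dollar to change the stock holding by about \$120 under daily rebalancing, or \$15 under quarterly rebalancing. One hidden layer with weights bounded by $B$ has $|v_\theta|\le C\hbar B^2$, because $|y|\varsigma'(y+c)\le1+|c|$. The constraint is thus automatic when $\hbar B^2\le c\sqrt N$, and any fixed such network eventually satisfies it.

**Remark 4.2.** (Jumps) Add independent Poisson jumps of fixed intensity, with i.i.d. integrable multipliers, to each stock. A period contains a jump with probability $O(1/N)$. Given that event, $E|v\cdot Y_m|\le C\sqrt N$ on $\mathcal V_\kappa$. For $\kappa<\kappa_c$ and $s=1/\log N$, Jensen's inequality and (A.2) then give $s\Lambda_s\le C$. Theorem 4.4(i) therefore holds with $\log^2N$ in place of $\log N$.

## 5 Conclusion

In the markets of Assumption 2.1, a single network for all dates needs at most a logarithmic factor more data as rebalancing becomes frequent, provided its weights are polynomially bounded and its marginal volatility is bounded below $\kappa_c$. Above $\kappa_c$, a network of logarithmic width can already require a factor $N$.

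The lower bounds use zero-interest cash and at least $C_*\log N$ hidden nodes. Theorem 4.5 concerns global minimization of the sample objective, and we do not claim that gradient descent finds the networks constructed here. We have not determined the behavior at $\kappa=\kappa_c$, or whether the logarithm below the threshold is necessary.

## Appendix A: Upper bounds

### A.1 Proof of Theorem 4.1

We use the bracketing inequality of van der Vaart and Wellner (1996, Theorem 2.14.2). If a class of functions bounded by $\bar w$ is covered by $N_{[\,]}(\epsilon)$ brackets of $L^2$ width $\epsilon$, then

$$
E\sup_g|(\mathbb P_n-\mathbb P)g|\le\frac C{\sqrt n}\int_0^{\bar w}\sqrt{1+\log N_{[\,]}(\epsilon)}\,d\epsilon.
$$

Assume $\Lambda=\Lambda_s(\mathcal V)<\infty$. Fix $\epsilon\in(0,1)$ and $\theta\in\Theta(B,\mathcal V)$, and put

$$
A=e^\Lambda(3N^2\nu/\epsilon^2)^{1/s},\qquad \Pi_{k,m}=\prod_{i=k}^{m-1}v_\theta(t_i,W_i^\theta)\cdot Y_i.
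$$

There are at most $3N^2\nu$ nontrivial variables among $|\Pi_{k,m}|$, $W_m^\theta$ and $Y_{m,i}$. Since $\mathcal Z\subseteq\mathcal V$, each has $s$-th moment at most $e^{s\Lambda}$. By Markov's inequality, all are at most $A$ outside an event $\Omega_\theta$ of probability at most $\epsilon^2$.

The sigmoid and softmax have bounded first and second derivatives. The chain rule therefore gives $P=(AB\nu)^C$ such that, for $t\in[0,T]$, $0<w\le2A$ and $\|\theta'\|_\infty\le B$,

$$
\|\partial_w^2u_\theta\|_1\le P,\qquad\|u_{\theta'}-u_\theta\|_1\le P\|\theta'-\theta\|_\infty.
$$

Set $Q=NA^2P$ and $\delta=\epsilon/(4Q^2)$. Suppose $\|\theta'-\theta\|_\infty\le\delta$, and write $e_m=W_m^{\theta'}-W_m^\theta$. Outside $\Omega_\theta$, as long as $|e_m|\le1$, Taylor's formula gives

$$
e_{m+1}=\Pi_{m,m+1}e_m+r_m,\qquad|r_m|\le AP(e_m^2+\delta).
$$

Thus $e_m=\sum_{k<m}\Pi_{k+1,m}r_k$, and $|e_m|\le Q(\max_{k<m}e_k^2+\delta)$. Induction yields $|e_m|\le2Q\delta\le\epsilon$. Simultaneously for all such $\theta'$,

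$$
|\bar W^{\theta'}-\bar W^\theta|\le\epsilon+\bar w\,1_{\Omega_\theta}.
$$

The right side has $L^2$ norm at most $(1+\bar w)\epsilon$.

Cover $[-B,B]^\nu$ by at most $(1+2B/\delta)^\nu$ cubes of side $\delta$. Choose one point of $\Theta(B,\mathcal V)$ in each cube that meets it. In (3.1) we may take $\varphi(0)=0$, and these functions on $[0,\bar w]$ have a uniform $\epsilon$-net of size $e^{C/\epsilon}$. Hence

$$
\log N_{[\,]}(C\epsilon)\le\frac C\epsilon+C\nu\Big(\Lambda+\frac1s\log\frac{BN\nu}\epsilon\Big).
$$

Integrating proves the theorem. ∎

### A.2 The critical value and the upper bounds in Theorem 4.4

**Lemma A.1.** (Critical value) *The function $\lambda$ has a unique zero $\kappa_c>0$. It is negative on $(0,\kappa_c)$ and positive on $(\kappa_c,\infty)$.*

*Proof.* Let $h(a)=E\log|a+\Gamma|$, so that $\lambda(1/a)=h(a)-\log a$. The function $h$ is smooth and even, and $h'(a)$ is the principal value of $E[1/(a+\Gamma)]$. Gaussian integration by parts gives $h''=1-ah'$. Hence

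$$
h'(a)=e^{-a^2/2}\int_0^ae^{t^2/2}\,dt.
$$

This is positive on $(0,\infty)$ and tends to zero at both ends. At each of its critical points, $h'''=-h'<0$. It therefore has exactly one critical point $a_*$.

The derivative of $a\mapsto\lambda(1/a)$ is $-h''(a)/a$. So this function decreases from $+\infty$ on $(0,a_*)$, and increases to its limit $0$ on $(a_*,\infty)$. ∎

The numerical value follows from $h(0)=-(\gamma_{\rm Euler}+\log2)/2$ and the power series of $h'$. Since $\log|1+k\Gamma|$ has exponential tails, we also have

$$
E|1+k\Gamma|^{\pm s}=1\pm s\lambda(k)+O(s^2)\qquad(s\downarrow0), \tag{A.1}
$$

uniformly for $k$ in compact subsets of $(0,\infty)$.

*Proof of the upper bounds.* For $v\in\mathcal V_\kappa$, write $v\cdot Y_m=1+q\cdot\zeta$, where

$$
q=(\Delta t\,\Sigma)^{1/2}\tilde v,\qquad\zeta=(\Delta t\,\Sigma)^{-1/2}(Y_{m,i}-1)_{i\ge1}.
$$

Then $|q|\le\kappa$. Expectations in this proof are conditional on $\mathcal F_m$. Uniformly in the drift, $\zeta=\Gamma_m+O(N^{-1/2})$ in $L^3$.

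Suppose $\kappa<\kappa_c$. For all real $y$, we have $|1+y|^{1/2}\le1+y/2-y^2/8+C|y|^3$. Thus, for large $N$ and $|q|$ at most a small constant $k_0\le\kappa$,

$$
E|1+q\cdot\zeta|^{1/2}\le1+C|q|N^{-1/2}-\tfrac1{16}|q|^2+C|q|^3\le1+C/N.
$$

By Jensen's inequality, the same bound holds for smaller positive exponents.

By (A.1), there is $s\in(0,1/2]$ with $\max_{k_0\le k\le\kappa}E|1+k\Gamma|^s<1$. Replacing $\Gamma_m$ by $\zeta$ changes the corresponding moment by at most $E|q\cdot(\zeta-\Gamma_m)|^s=o(1)$. For large $N$ we obtain

$$
E\big[|v\cdot Y_m|^s\mid\mathcal F_m\big]\le1+C/N\qquad(v\in\mathcal V_\kappa). \tag{A.2}
$$

Therefore $\Lambda_s(\mathcal V_\kappa)\le C$, and Theorem 4.1 gives (i).

For any $\kappa$ and large $N$, we have $E|1+q\cdot\zeta|\le1+2\kappa$. Hence $\Lambda_1(\mathcal V_\kappa)\le CN$. Together with $\mathcal E_n\le\bar w$, this gives the upper bound in (ii). ∎

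## Appendix B: Construction of the supercritical networks

Throughout this appendix the market is fair, $\kappa>\kappa_c$, and $N$ is large. Write $\langle x\rangle=\sqrt{1+x^2}$ and $\sigma_i=\sqrt{\Sigma_{ii}}$. Set

$$
\kappa_*=\frac{\kappa+\kappa_c}2,\qquad\omega=\frac{\min\{1,\kappa-\kappa_c\}}{20},
$$

$$
I_0=[\omega/2,4\omega]\subset(0,\kappa_c),\qquad I_1=[\kappa_*-4\omega,\kappa_*+4\omega]\subset(\kappa_c,\kappa).
$$

### B.1 Auxiliary results

Let $\zeta=(Y_{m,i}-1)/(\sigma_i\sqrt{\Delta t})$ for $i=1$ or $2$. For large $N$, it has mean zero, variance in $[1,2]$ and density at most one. It converges in law to $\Gamma$.

**Lemma B.1.** (One-period moments) *There are $C_0\ge1$, $s\in(0,1/4]$ and $\varrho\in(0,1)$ such that, for large $N$,*

$$
E|D+v\zeta|^{-t}\le C_0\max\{|D|,|v|\}^{-t}\qquad(0<t\le1/2,\ D,v\in\mathbb R), \tag{B.1}
$$

$$
E|1+q\zeta|^s\le\varrho\quad(|q|\in I_0),\qquad E|1+q\zeta|^{-s}\le\varrho\quad(|q|\in I_1). \tag{B.2}
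$$

*Proof.* By Jensen's inequality, it suffices to prove (B.1) for $t=1/2$. The density bound gives $E|D+v\zeta|^{-3/4}\le C|v|^{-3/4}$, which covers $|v|\ge|D|$.

Let $0<|v|<|D|$. The event $|v\zeta|\le|D|/2$ contributes at most $C|D|^{-1/2}$. By Hölder's and Chebyshev's inequalities, its complement contributes at most $C|v|^{-1/2}|v/D|^{2/3}\le C|D|^{-1/2}$.

With $\Gamma$ in place of $\zeta$, (B.2) follows from (A.1). The variance bound and (B.1) give uniform integrability. The moments for $\zeta$ therefore converge to those for $\Gamma$, uniformly on the stated compact sets. ∎

We will repeatedly use the following fact, proved by induction. Let $V_m\ge0$ be adapted and let $\tau$ be a stopping time. If $E[V_{m+1}\mid\mathcal F_m]\le rV_m+h$ on $\{\tau>m\}$ for $m\ge k$, with $0<r<1$, then

$$
E[V_m;\tau\ge m]\le r^{m-k}E[V_k;\tau\ge k]+\frac h{1-r}. \tag{B.3}
$$

Summing over $m$ and applying Markov's inequality bounds the probability that $V$ reaches a given level by time $\tau$.

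**Lemma B.2.** (Approximation across scales) *Let $X\ge2$. Suppose $z\in C^2(\mathbb R)$ is constant on each component of $\{|x|\ge X\}$, with $|z'|\le A\langle x\rangle^{-1}$ and $|z''|\le A\langle x\rangle^{-2}$. For every $\epsilon>0$, there is a function $\hat z$ with*

$$
|\hat z-z|\le\epsilon,\qquad|\hat z'-z'|\le\epsilon\langle x\rangle^{-1}\qquad\text{on }\mathbb R.
$$

*It is a constant plus at most $C\log X$ terms $c_1\varsigma(c_2x+c_3)$, with $|c_i|\le C$. Here $C$ depends only on $A$ and $\epsilon$.*

*Proof.* A smooth dyadic partition of unity gives

$$
z'(x)=\sum_{0\le k\le C\log X}2^{-k}\psi_k(2^{-k}x).
$$

Each $\psi_k$ is supported in $[-2,2]$, and its size and Lipschitz constant are at most an absolute multiple of $A$.

Fix $\delta>0$. Convolve $\psi_k$ with a narrow logistic density and replace the convolution by a Riemann sum. This approximates $\psi_k$, to any prescribed accuracy in the norm $\sup_ye^{|y|}|\cdot|$, by boundedly many sigmoid derivatives with bounded coefficients.

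Add small multiples of $\varsigma'(y-1)$ and $\varsigma'(y+1)$ to make the integrals over both half-lines exact. This is possible because their matrix of half-line integrals is invertible. We obtain $\hat\psi_k$ with

$$
|\hat\psi_k-\psi_k|\le\delta e^{-|y|},\qquad\Big|\int_0^y(\hat\psi_k-\psi_k)\Big|\le\delta\min\{|y|,e^{-|y|}\}.
$$

Put $\hat z(x)=z(0)+\sum_k\int_0^{2^{-k}x}\hat\psi_k$. Summing over $k$ bounds $|\hat z-z|$ and $\langle x\rangle|\hat z'-z'|$ by absolute multiples of $\delta$. ∎

### B.2 Proof of Proposition 4.7

We first construct ideal strategies that switch exactly between two stocks. The last step realizes them as networks.

Take $s,\varrho,C_0$ from Lemma B.1, and set $X=N^{2/s}$ and $M=\lfloor N/2\rfloor$. The small constants $\epsilon,\epsilon_1,\alpha,\eta,\eta'$ are chosen below, in that order. None depends on $\beta$ or $N$.

**Step 1: Two holding profiles.** Take a periodic triangular wave between $\omega$ and $2\omega$, with slopes $\pm\kappa_*$. Smooth it within distance $\epsilon_1$ of its corners, preserving these bounds on its values and slopes. Call the result $g_1$.

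Let $g_2$ be smooth, with $0\le g_2'\le\omega$. It equals $\omega$ on $(-\infty,0]$ and $\kappa_*$ on $[\ell,\infty)$, for a constant $\ell$. Define

$$
\phi_1(x)=\langle x\rangle\,g_1(\operatorname{arsinh}x),\qquad\phi_2(x)=r\,g_2\big(\log(r/\eta)\big),\quad r=\sqrt{x^2+X^{-2}}.
$$

Then

$$
\phi_1'=\frac x{\langle x\rangle}g_1+g_1',\qquad\phi_2'=\frac xr\,(g_2+g_2'). \tag{B.4}
$$

Next precompose both profiles with $x\mapsto X\chi(x/X)$, keeping their names. Here $\chi$ is smooth and odd, with $0\le\chi'\le1$. It is the identity on $[-1,1]$ and is constant on $[2,\infty)$. The profiles are unchanged on $[-X,X]$, and everywhere

$$
0<\phi_i\le3\kappa X,\qquad|\phi_i'|\le\kappa_*+2\omega.
$$

Lemma B.2 applies to $\log\phi_1(x)$ and $\log\phi_2(x/X)$, with ranges $2X$ and $2X^2$. It gives functions $z_i$, each a constant plus $O(\log N)$ sigmoids, such that

$$
|z_i-\log\phi_i|\le\epsilon,\quad|\phi_iz_i'-\phi_i'|\le\kappa\epsilon,\quad|xz_i'|\le C,\quad|z_i'|\le CX. \tag{B.5}
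$$

**Step 2: The ideal strategies.** Measure wealth in the coordinate $x$ given by

$$
w=1+\iota x,\qquad\iota=\frac{\min\{\sigma_1,\sigma_2\}\,\beta\sqrt{\Delta t}}{12\kappa X}.
$$

Put $l_i=\log\big(\iota/(\sigma_i\sqrt{\Delta t})\big)$ and $K=\lfloor\alpha\hbar\rfloor$. Let $\mathcal A$ consist of the sequences $a=(a_m)$ with

$$
a_m\in[0,\epsilon]\cap e^{-\alpha N}\mathbb Z\quad(m<K),\qquad a_m=0\quad(m\ge K).
$$

Then $\log|\mathcal A|\ge c\hbar N$. For $a\in\mathcal A$ and $j\in\{0,1\}$, strategy $(a,j)$ invests

- the fraction $p=\varsigma(z_1(x)+l_1+a_m)$ in stock 1 at dates $m<M$;
- the fraction $p=\varsigma(z_2(x-j)+l_2)$ in stock 2 at dates $m\ge M$.

The remainder is in cash. For small $\epsilon$, we have $p\le\beta/2$. The wealth coordinate satisfies

$$
x_0=0,\qquad x_{m+1}=x_m+U_m(x_m)\zeta_m,
$$

where $\zeta_m$ is the normalized return of the active stock.

Write $\phi,z$ for the active functions, including the shift by $j$. Then $U_m=wR$, with $R=e^{z+a_m}(1-p)$ and $R'=R(1-p)z'$. By (B.5),

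$$
R/\phi=1+O(\epsilon+\beta),\qquad R'=\phi'+O(\epsilon+\beta).
$$

Also, $U_m'-R'=\iota R+\iota xR'=O(\iota X)=O(N^{-1/2})$. For small $\epsilon$ and $\beta_0$, it follows that

$$
|U_m'-\phi'|\le\omega,\qquad\Big|\frac{U_m}{w\phi}-1\Big|\le\frac\omega{2\kappa}\qquad(w>0). \tag{B.6}
$$

The marginal volatility of the strategy is $|U_m'|\le\kappa_*+3\omega<\kappa$. On $|x|\le2X$, we have $w=1+O(N^{-1/2})$.

**Step 3: Confinement and separation.** Fix $a\ne a'$. Let $x_m,x_m'$ be their paths under the same returns, and put $D_m=x_m-x_m'$. Up to date $M$, these paths do not depend on $j$. Let $\tau$ be the first date on which either leaves $[-X,X]$.

For $m<M$ and $1\le|x|\le X$, (B.6) gives $U_m(x)/|x|\in I_0$. By (B.2),

$$
E|x+U_m(x)\zeta|^s\le\varrho|x|^s+C\qquad(|x|\le X).
$$

Applying (B.3) to each path yields

$$
E[|x_m|^s;\tau\ge m]\le C\quad(m\le M),\qquad P(\tau\le M)\le CNX^{-s}=C/N. \tag{B.7}
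$$

Choose $k<K$ with $a_k\ne a_k'$. On $[-X,X]$, we have $\partial U_k/\partial a_k=U_k(1-p)\ge\omega/4$. Hence, on $\{\tau>k\}$,

$$
|U_k^a(x_k)-U_k^{a'}(x_k')|+\kappa|D_k|\ge\tfrac\omega4e^{-\alpha N}.
$$

Apply (B.1) at date $k$ and at each later date before $K$. This gives

$$
E[|D_K|^{-s};\tau\ge K]\le C(C_0e^s)^{\alpha N}. \tag{B.8}
$$

From date $K$ onward the two maps agree. By the mean value theorem,

$$
D_{m+1}=D_m(1+q_m\zeta_m),
$$

where $q_m$ is a value of $U_m'$ between $x_m$ and $x_m'$. We control this recursion by a weighted negative moment, in the manner of Baxendale and Stroock (1988).

Let $\mathcal B$ be the set of $x$ for which $\operatorname{arsinh}x$ lies within $2\epsilon_1$ of a corner of the wave. For $\mathsf r\ge1$, its length within $[-\mathsf r,\mathsf r]$ is at most $C\epsilon_1\mathsf r$. From a point $|x|\le X$, the next position has density at most $C/\langle x\rangle$ and second moment at most $C\langle x\rangle^2$. Taking $\mathsf r=\epsilon_1^{-1/2}\langle x\rangle$ shows that it lands in $\mathcal B$ with probability at most $C\epsilon_1^{1/2}$. These constants do not depend on $\epsilon_1$.

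Define $V_m=|D_m|^{-s}\big(1+4C_01_{\mathcal B}(x_m)\big)$. For $K\le m<\min\{\tau,M\}$, Cauchy–Schwarz and (B.1) give

$$
E[V_{m+1}\mid\mathcal F_m]\le|D_m|^{-s}\Big(E\big[|1+q_m\zeta_m|^{-s}\mid\mathcal F_m\big]+C\epsilon_1^{1/4}\Big).
$$

Choose $\epsilon_1$ so that $C\epsilon_1^{1/4}\le(1-\varrho)/2$, and put $\varrho_1=(1+\varrho)/2$. There are three cases.

- If $x_m\in\mathcal B$, the right side is at most $2C_0|D_m|^{-s}\le V_m/2$.
- If $|D_m|>\epsilon_1$, it is bounded by a constant.
- Otherwise, the segment between the paths avoids the smoothed corners. Then (B.4) and (B.6) give $|q_m|\in I_1$, so the right side is at most $\varrho_1V_m$.

In all cases $E[V_{m+1}\mid\mathcal F_m]\le\varrho_1V_m+C$.

Choose $\alpha\le1/8$ with $(C_0e^s)^\alpha\le\varrho_1^{-1/4}$. Since $M-1-K\ge N/4$, (B.3) and (B.8) imply $E[V_{M-1};\tau\ge M-1]\le C$. Together with (B.7), this gives a constant $A\ge1$ such that

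$$
P\big(|x_{M-1}|\le A,\ |D_{M-1}|\ge1/A\big)\ge\tfrac12. \tag{B.9}
$$

**Step 4: From separated paths to different investments.** On the event in (B.9), abbreviate $x=x_{M-1}$, $q=q_{M-1}$ and $U=U_{M-1}(x)$. The return $\zeta^{(j)}=(j-x)/U$ sends $x$ to $j$. We have

$$
(1-x)(1+q\zeta^{(0)})+x(1+q\zeta^{(1)})=1.
$$

Thus $|1+q\zeta^{(j)}|\ge1/(3A)$ for at least one $j\in\{0,1\}$.

Here $|q|\le\kappa$, and $U$ is bounded above and away from zero. For any sufficiently small fixed $\eta'>0$, the event $|x_M-j|\le\eta'$ has conditional probability bounded below. On that event $|D_M|\ge1/(4A^2)$. Consequently, for some deterministic $j$ depending on the pair $a,a'$, the event

$$
\Omega'=\big\{|x_M-j|\le\eta',\ \ |x_M'-j|\ge1/(5A^2)\big\}
$$

has probability at least $c(\eta')>0$.

Use this $j$ for both strategies, and condition on $\Omega'$. Write $y_m=x_m-j$ and $y_m'=x_m'-j$ for $m\ge M$.

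*The second path moves away.* If $\eta e^\ell\le|y|\le X$, then $U_m(j+y)/|y|\in I_1$. Use (B.2) in this range and (B.1) for $|y|>X$. Whenever $|y_m'|\ge\eta e^\ell$, we obtain

$$
E\big[|y_{m+1}'|^{-s}\mid\mathcal F_m\big]\le\varrho|y_m'|^{-s}+C_0X^{-s}.
$$

By (B.3), the probability that $|y'|$ falls below $\eta e^\ell$ by date $N$ is at most $C\eta^s$. Choose $\eta<1$ so that this is at most $1/4$.

For each $m\ge3N/4$, (B.3) also bounds the stopped moment of $|y_m'|^{-s}$ by $CX^{-s}$. Hence $|y_m'|\ge cX$ with conditional probability at least $1/2$.

*The first path stays close.* If $X^{-1}\le|y|\le\eta/2$, then $U_m(j+y)/|y|\in I_0$. If $|y|\le X^{-1}$, then $U_m(j+y)\le C/X$. Whenever $|y_m|\le\eta/2$, it follows that

$$
E\big[|y_{m+1}|^s\mid\mathcal F_m\big]\le\varrho|y_m|^s+CX^{-s}.
$$

The probability that $|y|$ exceeds $\eta/2$ by date $N$ is at most $C\eta^{-s}\big((\eta')^s+N^{-1}\big)$. This is at most $1/4$ for small $\eta'$ and large $N$.

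Now remove the conditioning. At each date $m\ge3N/4$, with probability at least $c$,

$$
U_m(x_m)\le1,\qquad U_m(x_m')\ge cXW_m'.
$$

Since the stock fraction is at most $\beta$, we have $E(W_m'-1)^2\le C\beta^2$. Decreasing $\beta_0$, we may also require $W_m'\ge1/2$ and retain probability at least $c/2$. Orthogonality of martingale increments then gives

$$
E(W_N-W_N')^2\ge\iota^2\sum_{3N/4\le m<N}E\big(U_m(x_m)-U_m(x_m')\big)^2\ge c\,\iota^2NX^2\ge c_1^2\beta^2, \tag{B.10}
$$

with $c_1>0$ independent of $\beta$.

**Step 5: A common choice of $j$.** Define $d_j(a,a')=\|W_N^{a,j}-W_N^{a',j}\|_2$. By (B.10), $\max_jd_j(a,a')\ge c_1\beta$ for every distinct pair.

Let $S_j\subset\mathcal A$ be a maximal set whose $d_j$-distances are at least $c_1\beta/2$. Assign to each $a$ one point of $S_0$ and one point of $S_1$, each at distance less than $c_1\beta/2$ in the corresponding metric. This assignment is injective, so $|S_0||S_1|\ge|\mathcal A|$. Fix a value of $j$ with $|S_j|\ge|\mathcal A|^{1/2}$.

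**Step 6: Realization by one hidden layer.** At $t=t_m$, the node $\varsigma\big(N^3(t/\Delta t-k+\tfrac12)\big)$ is within $e^{-N^3/2}$ of $1_{\{m\ge k\}}$. Use these nodes for $k=1,\dots,K$ and $k=M$, together with the nodes of $z_1$ and $z_2$. Up to an error $e^{-N^2}$ that does not depend on wealth, they produce the softmax inputs

$$
z_1(x)+l_1+a_m-N^21_{\{m\ge M\}},\qquad z_2(x-j)+l_2-N^21_{\{m<M\}}
$$

for stocks 1 and 2. Give cash the input $0$ and every other stock the input $-N^2$.

This uses $K+O(\log N)\le\hbar$ nodes if $C_*$ is large enough. All parameters are at most $N^{b_*}$, with $b_*$ depending only on $s$.

The resulting portfolio weights differ from the ideal ones by at most $e^{-N^2/2}$, uniformly in $m$ and $w$. Write $o_i$ for the softmax inputs. Both sets of weights satisfy

$$
\partial_wf_i=f_i\Big(\partial_wo_i-\sum_kf_k\,\partial_wo_k\Big),
$$

and $|w\,\partial_wo_i|\le N^C$ by (B.5). The marginal portfolios therefore differ by $o(1)$. So the networks belong to $\Theta(N^{b_*},\mathcal V_\kappa)$ and hold at most $\beta$ in stocks.

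Finally, let $e_m$ be the difference between network wealth and ideal wealth. The bound on the ideal marginal volatility gives

$$
\|e_{m+1}\|_2\le(1+2\kappa)\|e_m\|_2+Ce^{-N^2/2}.
$$

Hence $\|e_N\|_2\to0$ uniformly over the family. For $N\ge N_0(\beta)$, the networks indexed by $S_j$ have pairwise distances at least $c_1\beta/4$. ∎

## Appendix C: Statistical lower bounds

### C.1 Auxiliary results

The first lemma combines Sudakov's inequality with the smooth-maximum replacement argument of Chatterjee (2005).

**Lemma C.1.** (One-sided lower bound) *There is an absolute constant $c_2>0$ with the following property. Let $(g_\theta)_{\theta\in S}$ be at least two functions bounded by $L$, with $\operatorname{Var}(g_\theta-g_{\theta'})\ge\delta^2$ for distinct indices. If $\log|S|\le c_2(\delta/L)^6n$, then*

$$
E\max_\theta(\mathbb P_n-\mathbb P)g_\theta\ge c_2\delta\sqrt{\log|S|/n}.
$$

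*Proof.* Let $h_i\in\mathbb R^S$ be the vector of centered values on sample $i$, so that $\|h_i\|_\infty\le2L$. If $\Gamma_i$ are independent standard normal scalars, then $\Gamma_ih_i$ has the same first two moments as $h_i$.

The function $t^{-1}\log\sum_\theta e^{tx_\theta}$ is within $t^{-1}\log|S|$ of $\max_\theta x_\theta$. Its third derivative in a direction $h$ is at most $8t^2\|h\|_\infty^3$ in absolute value. Replace the summands one at a time, and take $t=L^{-1}(\log|S|/n)^{1/3}$. This gives

$$
\Big|E\max_\theta\sum_ih_{i,\theta}-E\max_\theta\sum_i\Gamma_ih_{i,\theta}\Big|\le CLn^{1/3}(\log|S|)^{2/3}. \tag{C.1}
$$

By Hoeffding's inequality, all pairs satisfy $\sum_i(h_{i,\theta}-h_{i,\theta'})^2\ge n\delta^2/2$, except with probability at most $|S|^2e^{-cn\delta^4/L^4}$. Since $\delta\le2L$, this probability is at most $1/2$ when $c_2$ is small.

Sudakov's inequality states that $|S|$ centered jointly Gaussian variables with pairwise $L^2$ distances at least $r$ have expected maximum at least $cr\sqrt{\log|S|}$ (Ledoux and Talagrand, 1991, Theorem 3.18). Apply it conditionally on the samples. The second expectation in (C.1) is then at least $c\delta\sqrt{n\log|S|}$. For small $c_2$, the error in (C.1) is at most half of this. ∎

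We will also use that an expected supremum of sample averages is nonincreasing in $n$. Indeed, an average of $n+1$ samples is the mean of its leave-one-out averages.

**Lemma C.2.** (Moments of normalized gains) *In the fair market, suppose a strategy holds at most $\beta\le1$ in stocks. Put $g=(W_N-1)/\beta$ and $\bar g=(\bar W-1)/\beta$. For $N\ge N_0(\beta)$,*

$$
Eg=0,\qquad E|g|^7\le C,\qquad Ee^{|\bar g|}\le C,
$$

*where $C$ is independent of $\beta$.*

*Proof.* Wealth is a martingale, so $Eg=0$. For $|q|\ge1$ and $y>-1$, Taylor's formula gives

$$
(1+y)^q\le1+qy+q^2y^2\max\{1,(1+y)^{q-2}\}.
$$

The portfolio return $y$ has conditional mean zero and satisfies $|y|\le\beta\max_i|Y_{m,i}-1|$. Also, $1+y$ lies between the smallest and largest gross returns. Hence $EW_N^q\le e^{Cq^2\beta^2}$ for $N\ge N_0(q)$.

Taking $q=\pm t/\beta$ gives $Ee^{t|\log W_N|/\beta}\le2e^{Ct^2}$ for each fixed $t\ge1$. The remaining claims follow from $|g|\le e^{|\log W_N|/\beta}$ and $|\bar g|\le\bar w|\log W_N|/\beta$. ∎

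Now take $S$ from Proposition 4.7, and let $g_\theta^L$ be $g_\theta$ clipped to $[-L,L]$. For all $L$ above a constant independent of $\beta$, Lemma C.2 gives, in the fair market,

$$
\operatorname{Var}(g_\theta^L-g_{\theta'}^L)\ge c_*^2/4\quad(\theta\ne\theta'),\qquad|Eg_\theta^L|\le CL^{-6}. \tag{C.2}
$$

If $\beta L\le\bar w-1$, then $\beta g_\theta^L$ is a 1-Lipschitz function of $\bar W^\theta$.

### C.2 Proof of the lower bound in Theorem 4.4

Fix such $L$ and $\beta$. In any market satisfying Assumption 2.1, put $\vartheta_m=\sqrt{\Delta t}\,\Sigma^{-1/2}\mu_m$. The density

$$
\exp\Big(-\sum_m\vartheta_m\cdot\Gamma_m-\tfrac12\sum_m|\vartheta_m|^2\Big)
$$

makes the returns fair and has second moment at most $C$.

By (C.2) and boundedness, the functions $g_\theta^L$ are separated in $L^1$ of the fair market. Cauchy–Schwarz shows that their $L^2$ distances in the given market are at least some constant $2\delta>0$. A fixed proportion of them have means in one interval of length $\delta$. For that subfamily, the differences have variance at least $\delta^2$.

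Discard further indices so that $\log|S|$ has exact order $\nu N$. Lemma C.1 gives $\mathcal E_n\ge c\sqrt{\nu N/n}$ for $n\ge C\nu N$. Monotonicity in $n$ gives $\mathcal E_n\ge c$ for smaller samples. ∎

### C.3 Proof of Theorem 4.5

Every strategy has $E\bar W\le1$. Cash is therefore optimal for MV and MSemiV. It is also optimal for DSQ and OSQ, whose losses are convex with negative derivative at $1$.

For each of the four objectives, there are $k_1,k_2>0$ such that

$$
\hat J_n(\theta)\le V-k_1\mathbb P_n\psi(\bar W^\theta),\qquad\psi(w)=(w-1)-k_2(w-1)^2. \tag{C.3}
$$

For DSQ and OSQ, this is Taylor's formula at $1$. For MV and MSemiV, it holds because the sample variance is at most $\mathbb P_n(\bar W^\theta-1)^2$.

Since $\psi$ is Lipschitz on $[0,\bar w]$, for $\beta L\le\bar w-1$ we have

$$
\beta^{-1}\psi(\bar W^\theta)\ge g_\theta^L-k_2\beta L^2-C(|\bar g_\theta|-L)^+. \tag{C.4}
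$$

Let $n_1$ be the smallest integer with $\log|S|\le c_2(c_*/(2L))^6n_1$. Then $\log|S|/n_1$ has exact order $L^{-6}$, and $n_1\ge\nu N$ when $L$ is large. Lemma C.1 and (C.2) give

$$
E\max_\theta\mathbb P_{n_1}g_\theta^L\ge cL^{-3}-CL^{-6}.
$$

Bounding a maximum by the logarithm of a sum of exponentials, and using Lemma C.2, we also obtain

$$
E\max_\theta\mathbb P_{n_1}(|\bar g_\theta|-L)^+\le\frac{\log|S|}{n_1}+\log(1+Ce^{-L})\le CL^{-6}.
$$

Choose $L$ large, then $\beta$ small, then $N$ large. By (C.4), $E\max_\theta\mathbb P_{n_1}\psi(\bar W^\theta)$ is at least a positive constant. Monotonicity extends this to all $n\le n_1$, and (C.3) completes the proof. ∎

### C.4 Proof of Theorem 4.6

We use the classical interpretation of wealth in a fair market as a likelihood ratio, together with the inequalities of Pinsker and Fano (Cover and Thomas, 2006).

Fix $\beta=\beta_0$, and let $P$ be the fair law of the return path. Proposition 4.7 and the moment bound $E|g|^7\le C$ give a constant $\delta>0$, independent of $\bar w$, such that

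$$
E_P|W_N^\theta-W_N^{\theta'}|\ge2\delta\qquad(\theta\ne\theta'\text{ in }S).
$$

For $\theta\in S$, define $dP_\theta=W_N^\theta\,dP$. The conditional density at date $m$ is $\sum_if_{\theta,i}(t_m,W_m^\theta)Y_{m,i}$. Tilting by the return of stock $i$ changes the drift to the $i$-th column of $\Sigma$, and tilting by cash leaves it at zero. Thus $P_\theta$ is obtained by drawing one of these drifts at each date, with probabilities $f_\theta$. It satisfies Assumption 2.1.

Let $W$ be the terminal wealth of any long-only strategy based on past returns. Then $W$ is also a probability density under $P$. Pinsker's inequality gives

$$
E_{P_\theta}[\log W_N^\theta-\log W]\ge\tfrac12\big(E_P|W_N^\theta-W|\big)^2. \tag{C.5}
$$

Moreover, $\mathrm{KL}(P_\theta\|P)\le\log E_P(W_N^\theta)^2\le C$. By Fano's inequality, every estimator of $\theta$ from $n$ paths has, for some $\theta$, error probability at least

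$$
1-\frac{Cn+\log2}{\log|S|}.
$$

This is at least $1/2$ when $n\le c\nu N$.

Given the learner's output $W$, estimate $\theta$ by a nearest $W_N^\theta$ in $L^1(P)$. Whenever this estimate is wrong, $E_P|W_N^\theta-W|\ge\delta$ for the true $\theta$. By (C.5), the learner then loses at least $\delta^2/2$ in expected log wealth.

It remains to account for the clipping in $H$. Under Assumption 2.1, every long-only strategy satisfies $E[W+W^{-1}]\le C$, because $1/(p\cdot Y)\le\sum_ip_i/Y_i$. Therefore

$$
\big|EH(\bar W)+E\log W\big|\le E[W+W^{-1}]/\bar w\le C/\bar w.
$$

Choose $\bar w$ with $C/\bar w\le\delta^2/8$. With probability at least $1/2$, the learner's objective then exceeds that of the network $\theta\in\Theta_\kappa$ by at least $\delta^2/4$. ∎
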